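# A One-Step Proof of Frank-Wolfe Convergence for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Thiel, Haghir Chehreghani, and Dubhashi (2019) for block-coordinate Frank-Wolfe (FW) with line search. The proof examines a single iteration, the one with the least expected progress, and reads off both the general $O(1/\sqrt t)$ rate and the multilinear $O(1/t)$ rate. The multilinear bound is obtained exactly as stated. The general bound is false as printed, because it omits the starting point. We prove a corrected bound for every $t$, and the printed bound for all large $t$ whenever the curvature constant is positive.

## Introduction

Correlation clustering groups objects on the basis of positive and negative pairwise judgments (Bansal, Blum, and Chawla 2004). A practical method is to pick a random object repeatedly and move it to the cluster that suits it best. Thiel, Haghir Chehreghani, and Dubhashi (2019), henceforth THD, identified this method with block-coordinate FW on a non-convex relaxation.

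Their main result, Theorem 2, bounds the smallest FW gap $\tilde d_t$ among the first $t$ iterates. With $n$ blocks, curvature constant $C$ and initial suboptimality $h$, it states that $E[\tilde d_t]\le Cn/\sqrt t$ in general, and that $E[\tilde d_t]\le hn/t$ for multilinear objectives. THD prove the second bound and refer to the literature for the ideas behind the first. The shortest complete treatment of the general case that we know is by Zhang et al. (2017). It optimizes a step size at every iteration, separates two regimes, sums the resulting nonlinear inequality and then inverts it.

Here we show that these four operations are unnecessary, as is a separate multilinear argument. One of the first $t$ iterations gains at most $h/t$ in expectation, and a line search that gains little must have started with a small slope. Both rates follow by substitution. The ingredients are standard and are credited under Related Work. Our contribution is the shorter route, together with an account of when the printed bound $Cn/\sqrt t$ holds. No outside result is used in the proofs.

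## Background on Correlation Clustering

Let $G=(V,E)$ be a loopless graph on $n$ vertices with real edge weights $w_{i,j}$. Encode the cluster of vertex $i$ by a basis vector $v_i\in\{e_1,\dots,e_k\}$. The task is to maximize the total weight inside clusters,

$$f(v)=\sum_{(i,j)\in E}w_{i,j}\,v_i\cdot v_j. \tag{1}$$

## FW Algorithms

The relaxation studied by THD lets each $v_i$ range over the simplex with vertices $e_1,\dots,e_k$. The objective (1) is *multilinear*: it is affine in each $v_i$ when the other blocks are fixed. Our theorems are numbered to match theirs.

### Tightness of Relaxation: Deterministic Rounding

**Theorem 1.** *The relaxation has the same optimal value as the discrete problem.*

*Proof.* We use the classical argument for multilinear functions (Rosenberg 1972). An affine function on a simplex is maximized at a vertex. So the blocks of a relaxed optimum can be replaced by basis vectors, one after another, without decreasing $f$. □

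### Block coordinate FW: both rates from one step

Now let $f$ be any continuously differentiable function on a product $\mathcal M=\mathcal M^{(1)}\times\dots\times\mathcal M^{(n)}$ of nonempty compact convex sets. Write $\nabla_i f$ for block $i$ of its gradient.

**Algorithm 1** Block-coordinate FW with line search

> Start from $v^{(0)}\in\mathcal M$. For $r=0,1,2,\dots$, with $v=v^{(r)}$:
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Choose $s_i\in\mathcal M^{(i)}$ maximizing $s_i\cdot\nabla_i f(v)$.
> 3. Obtain $v^{(r+1)}$ by moving block $i$ to a point of the segment $[v_i,s_i]$ that maximizes $f$.

Ties are broken by any fixed rule. Put $f^\star=\max_{\mathcal M}f$ and

$$h=f^\star-f(v^{(0)}),\qquad d(v)=\max_{s\in\mathcal M}\,(s-v)\cdot\nabla f(v),\qquad \tilde d_t=\min_{0\le r<t}d(v^{(r)}).$$

Throughout, $C\ge0$ is any constant such that

$$f(v+\gamma(s-v))\ \ge\ f(v)+\gamma\,(s-v)\cdot\nabla f(v)-\frac{\gamma^2C}{2} \tag{2}$$

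for all $\gamma\in[0,1]$ and all $v,s\in\mathcal M$ that differ in at most one block. The usual curvature constant (Jaggi 2013), with the sign appropriate to maximization, satisfies (2) for all pairs $v,s$ by definition. It is therefore admissible, as is any larger constant. For multilinear $f$ we may take $C=0$.

**Theorem 2.** *For every $t\ge1$, the iterates of Algorithm 1 satisfy*

$$E[\tilde d_t]\le\frac{(h+C/2)\,n}{\sqrt t}, \tag{3}$$

*and, if $f$ is multilinear,*

$$E[\tilde d_t]\le\frac{hn}{t}. \tag{4}$$

*Moreover, the bound*

$$E[\tilde d_t]\le\frac{Cn}{\sqrt t} \tag{5}$$

*holds for every $t$ if $C\ge2h$, and for all sufficiently large $t$ if $C>0$.*

Bounds (4) and (5) are the two claims of THD. They state (5) without a qualification, but Proposition 1 below shows that one is needed.

*Proof.* Let $\delta_r=E[f(v^{(r+1)})-f(v^{(r)})]\ge0$ be the expected gain of iteration $r$, and write $v=v^{(r)}$. Line search does at least as well as any step $\gamma\in(0,1]$, so (2) gives

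$$f(v^{(r+1)})-f(v)\ \ge\ \gamma\,(s_i-v_i)\cdot\nabla_i f(v)-\frac{\gamma^2C}{2}.$$

Since $\mathcal M$ is a product, the $n$ slopes $(s_i-v_i)\cdot\nabla_i f(v)$ add up to $d(v)$. Since $i$ is uniform and independent of $v$, taking expectations gives

$$E[d(v^{(r)})]\ \le\ n\Big(\frac{\delta_r}{\gamma}+\frac{\gamma C}{2}\Big). \tag{6}$$

Choose the $r<t$ with the smallest $\delta_r$. All the gains together are at most $h$, so $t\delta_r\le h$. Also $\tilde d_t\le d(v^{(r)})$. Now $C=0$ and $\gamma=1$ in (6) give (4), while $\gamma=1/\sqrt t$ gives

$$E[\tilde d_t]\le\frac{(t\delta_r+C/2)\,n}{\sqrt t}.$$

This proves (3), and it proves (5) whenever $t\delta_r\le C/2$. That condition always holds if $C\ge 2h$. If $C>0$, it holds for all large $t$, because $t\delta_r\le2\sum_{q\ge\lfloor t/2\rfloor}\delta_q$ and the tails of a convergent series tend to zero. □

The proof of (4) uses only $C=0$. It therefore covers every $f$ that is convex in each block separately.

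### Dependence on the starting point

This subsection is not needed for Theorem 2. It first shows that (5) cannot hold unconditionally, even for concave quadratics.

**Proposition 1.** *For every $n\ge2$, $t\ge1$ and $C\ge0$, some instance with curvature constant exactly $C$ violates (5). For $C=0$, a single instance violates it at every $t$.*

*Proof.* Take $\mathcal M=[0,1]^n$, $v^{(0)}=0$ and $f(v)=Av_1-Cv_1^2/2$ with $A>0$. The error of the linear approximation in (2) is $-\gamma^2C(s_1-v_1)^2/2$, so the curvature constant is $C$. The gap equals $A$ until block 1 is first updated. Hence

$$E[\tilde d_t]\ge A\,(1-1/n)^{t-1}.$$

This exceeds $Cn/\sqrt t$ when $A$ is large, and for every $A>0$ when $C=0$. □

Thus the time from which (5) holds cannot depend on $n$ and $C$ alone. If curvature is also bounded from the other side, we can come arbitrarily close to (5) after an explicit delay that is logarithmic in $h$.

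**Proposition 2.** *Suppose in addition that $C>0$ and $f(s)\le f(v)+(s-v)\cdot\nabla f(v)+C/2$ for all $v,s\in\mathcal M$. Let $0<\epsilon\le1$, and let $m\ge0$ be an integer with $he^{-\epsilon m/n^2}\le\epsilon C/2$. Then, for all $t>m$,*

$$E[\tilde d_t]\le\frac{(1+\epsilon)\,Cn}{\sqrt{t-m}}.$$

The additional inequality holds if $f$ is concave. It also holds if $\nabla f$ is $L$-Lipschitz and $C=L\operatorname{diam}(\mathcal M)^2$.

*Proof.* Let $H_r=f^\star-E[f(v^{(r)})]$. Apply the hypothesis with $s$ a maximizer of $f$, and then (6) with $\gamma=\epsilon/n$:

$$H_r\ \le\ E[d(v^{(r)})]+\frac C2\ \le\ \frac{n^2}{\epsilon}(H_r-H_{r+1})+\frac{(1+\epsilon)C}{2}.$$

So $u_r=H_r-(1+\epsilon)C/2$ satisfies $u_{r+1}\le(1-\epsilon/n^2)u_r$. As $u_0\le h$, we get $u_m\le\epsilon C/2$, that is, $H_m\le(1/2+\epsilon)C$. Some $r$ with $m\le r<t$ has $\delta_r\le H_m/(t-m)$. Apply (6) to this $r$ with $\gamma=1/\sqrt{t-m}$. □

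### Combinatorial Local Search

Local search starts from a clustering and repeatedly moves a uniformly random vertex to a best cluster. Because (1) is affine in $v_i$, the basis vector of a best cluster solves both step 2 and step 3 of Algorithm 1. Local search is thus a run of that algorithm.

**Theorem 3.** *From any initial clustering and for any $\epsilon>0$, local search satisfies $E[\tilde d_t]\le\epsilon$ for every positive integer $t\ge n\sum_{(i,j)\in E}|w_{i,j}|/\epsilon$.*

*Proof.* Every product $v_i\cdot v_j$ lies in $[0,1]$, so $h\le\sum_{(i,j)\in E}|w_{i,j}|$. Apply (4). □

## Related Work

Randomized block-coordinate FW, and the averaging over blocks that leads to (6), are due to Lacoste-Julien et al. (2013). For a single block and a non-convex objective, Lacoste-Julien (2016) proved the bound $\max\{2h,C\}/\sqrt t$ by optimizing the step and distinguishing two regimes.

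The closest work is that of Zhang et al. (2017), whose Theorem 4 carries that argument over to random blocks. With one block per iteration their bound is $n\max\{2h,\bar C\}/\sqrt t$, where $\bar C$ is the mean block curvature. Our proof recovers it: if each block has its own constant in (2), the expectation puts their mean into (6). At zero curvature their estimate (53) gives $2hn/t$, twice the bound (4).

Inequality (6) itself is their equation (43), which they use for convex problems. Combining it with the summation in their Theorem 3 and a constant step would also give (3) and (4), although they do not take this route. We therefore claim no novelty for (6) or for these two rates.

Freund and Grigas (2016) point out, for convex problems, that line search inherits the guarantee of any prescribed step sequence. Constant steps of order $1/\sqrt t$ appear in the non-convex analyses of Reddi et al. (2016) and Pokutta (2023), where the algorithm actually takes those steps. Our substitution in (6) borrows this choice.

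THD's multilinear proof is already short. It identifies each gain with a block gap and sums over time, and Aronsson and Haghir Chehreghani (2025) extend that analysis to polarized communities. Our saving in this case is that it needs no proof of its own. Deterministic block schedules, which we do not treat, are analyzed by Braun et al. (2024).

## Conclusion

Both convergence rates for block-coordinate FW with line search follow from the curvature inequality at the iteration of least expected progress. This gives THD's multilinear bound and their local search guarantee with unchanged constants. Their general bound needs a qualification. It holds in the corrected form (3) at all times, and as printed at all large times when $C>0$.
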